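# MULTISCALE ESTIMATION OF INTRINSIC DIMENSION UNDER NOISE OF UNKNOWN LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We estimate the intrinsic dimension $k$ of a point cloud in $\mathbb R^D$ corrupted by noise of unknown law. Little, Maggioni and Rosasco proved that the $k$-th gap of a local covariance is the largest when the noise is independent of the signal, has independent subgaussian coordinates, and is shorter than the radius of the ball. We assume only that, given the signal, each one-dimensional projection of the noise exceeds $\sigma$ in modulus with probability at most $\delta$. Under local flatness and volume assumptions, and with enough samples, a denoising step restores the gap at most sample points, provided $\delta$ is small and $\sigma$ is below a bound independent of $D$. For uniform measures on closed manifolds of bounded dimension, with reach at least $\tau$ and volume at most $V\tau^k$, we find the largest tolerable $\sigma$ up to constants, for $\delta$ below any fixed $\delta_1<1/2$ and $V,D$ above a constant. For noise of bounded variance it is $\tau/\sqrt{V\wedge D}$, and it is attained in polynomial time from $O(V+D)$ samples.

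***Keywords*—** Dimension estimation, multiscale SVD, heavy-tailed noise, identifiability

## 1. INTRODUCTION

Our subject is data drawn from a low-dimensional set in $\mathbb R^D$ and displaced by noise whose distribution is not known. Such noise may be correlated across coordinates, vary with the signal, and have heavy tails. We ask how large it can be before the dimension of the set is lost.

Local PCA has been used to estimate dimension since [12]. Little, Maggioni and Rosasco [17, Theorem 2.1] gave a range of scales in which the $k$-th gap of the local covariance is the largest; see [18] for the full development. Their noise is centered, independent of the signal and has independent subgaussian coordinates. Its length $\sigma\sqrt D$ must stay below a bound set by the curvature. Guarantees for local PCA under noise of unspecified law [1, 16] require the noise vector to be shorter than the reach.

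More is known when the noise has a given structure. Gaussian noise is treated in [3, 14], and can be deconvolved at any level [11, 13]. Fefferman, Ivanov, Lassas and Narayanan [10] fit a manifold after a global PCA step, for Gaussian noise with $\sigma\lesssim\tau/\sqrt{V^{1+k/2}\wedge D}$. Unknown noise with independent components is deconvolved in [2], and distances are recovered under heterogeneous or correlated noise in [15, 22]. To our knowledge, the tolerable level of unstructured noise had not been determined.

We replace the noise assumptions of [17] by a bound on one quantile of the one-dimensional marginals, and prove the gap property for denoised data (Theorem 2.1). We then show that, on manifolds of bounded dimension, no method tolerates more than a constant times as much noise (Theorem 2.2). The cost relative to [17] is two preprocessing steps and an additional term in the sample size, described in Section 2.4.

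Several tools are borrowed. A global projection precedes the local analysis in [10]. Our filter uses the whitened scores of [6]. Lemmas 4.1 and 4.2 follow arguments from robust mean estimation [5, 8, 19], and our comparison of two fits is in the spirit of [20]. The rate $V^{-1/2}$ is the analogue for manifolds of the optimal separation for clustering mixtures with bounded covariance [7].

## 2. SETTING AND MAIN RESULTS

**Definitions.** We write $\mathrm{cov}$ for the covariance of a random vector or the empirical covariance of a finite family. Eigenvalues $\lambda_j$ are in decreasing order, with $\lambda_j=0$ for $j>D$, and the gaps are $\Delta_j=\lambda_j-\lambda_{j+1}$. The closed ball is $B_z(r)$, the volume of the unit $k$-ball is $\omega_k$, and $P_W$ is the orthogonal projection onto a linear subspace $W$. Constants $c,C$ are absolute unless stated otherwise.

**Set-up.** Let $(x_i,N_i)$, $i\le n$, be independent copies of a pair $(X,N)$ of random vectors in $\mathbb R^D$. We observe $\tilde x_i=x_i+N_i$. Let $\mu$ be the law of $X$, let $\mathcal M$ be its support, and let $X_{z,r}$ be $X$ conditioned on $B_z(r)$. There are three obstacles to estimating the spectrum of $\mathrm{cov}(X_{z,r})$:

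(i) **length**: $|N|$ may be much larger than $r$ and need not concentrate, so observed distances do not identify neighbors.

(ii) **tails**: a few large errors can dominate a global PCA.

(iii) **hubs**: one badly denoised point may fall into a great many balls.

### 2.1. Assumptions on the Geometry

Fix a scale $r$ and $h\in(0,1/10]$, and put
$$r_\pm=(1\pm h)r,\qquad \alpha=10^{-3}\sqrt h\,r,\qquad \beta=10^{-3}hr .$$
One should think of $h\asymp1/k$. We assume that, for some $p>0$ and $\Lambda\ge1$,
$$p\le\mu(B_z(r_-))\le\mu(B_z(r_+))\le\Lambda p\qquad\text{for all }z\in\mathcal M.\tag{G}$$
A point $z\in\mathcal M$ is **$k$-regular** if $\mu(B_z(r_+))\le1.01\,\mu(B_z(r_-))$ and, for some $s\ge hr^2$, both matrices $\mathrm{cov}(X_{z,r_\pm})$ satisfy
$$\lambda_1,\dots,\lambda_k\in[0.9s,1.1s],\qquad\lambda_{k+1}\le0.1s .$$
The integer $k$ may vary with $z$.

Given $\eta>0$, two positive integers describe the global size of $\mu$:

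- $m$ is such that some linear subspace $E$ of dimension at most $m$ has $\mathbb P(\mathrm{dist}(X,E)>\alpha/2)\le\eta$;
- $K$ is such that some $K$ balls of radius $\beta/6$ cover $\mu$-mass at least $1-\eta$.

One can always take $m\le K\wedge D$.

### 2.2. Assumptions on the Noise

We assume that, for every unit vector $u$,
$$\mathbb P\big(|\langle u,N\rangle|>\sigma\ \big|\ X\big)\le\delta\quad\text{almost surely}.\tag{N}$$
No moments, centering or independence are required. Let $\sigma_0$ be any number with $\mathbb P(|N|>\sigma_0)\le2\eta$. When $\delta\le\eta$, the value $\sigma_0=8\sigma\sqrt D$ is always allowed (see Lemma 4.1).

### 2.3. Main results

Section 3 constructs denoised points $\hat x_i$ and, for each $i$, a family $\hat X_{i,r}$ of denoised points in $B_{\hat x_i}(r)$.

**Theorem 2.1.** *Let $\varepsilon,\gamma\in(0,1/2)$. Assume (G) at the scale $r$, and (N), with $0<\delta\le\eta\le10^{-8}\varepsilon h/\Lambda$. Let*
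$$n\ge\frac{C}{hp}\log\frac1{\eta\gamma}.\tag{1}$$
*Suppose that one of the following holds.*

*(a) The spectral filter is used with a rank $q\ge m/\eta$ divisible by $4$, and*
$$\sigma\le\frac{\beta}{16\sqrt q},\qquad n\ge\frac C{\eta^2}\Big(\frac{q\sigma_0^2}{\beta^2}+\log\frac1\gamma\Big).$$

*(b) The minimum-cost fit is used with $L=K\wedge\lfloor\eta/\delta\rfloor$, and*
$$\sigma\le\frac{\beta}{200\sqrt{1+\delta K/\eta}},\qquad n\ge\frac{CL^2}{\eta^2}\Big(\frac{K\sigma_0^2}{\beta^2}+\log\frac1\gamma\Big).$$

*(c) No denoising is used, $\delta\le\eta^2/9$, and*
$$\sigma\le\beta\Big(\frac12\wedge\sqrt{\frac{\log(1/\delta)}{6D}}\Big),\qquad n\ge\frac C{\eta^2}\log\frac1\gamma .$$

*Then, with probability at least $1-\gamma$, the following holds for all but $\varepsilon n$ indices $i$: if $x_i$ is $k$-regular, then*
$$\Delta_k(\mathrm{cov}(\hat X_{i,r}))>2\max_{j\ne k}\Delta_j(\mathrm{cov}(\hat X_{i,r})).$$
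*This remains true if an adversary replaces up to $\eta n$ observations. In (a) and (c), the algorithm takes polynomial time and (N) is needed only without conditioning on $X$.*

To state optimality, fix $k_0\ge2$. The **manifold model** consists of the uniform measures on smooth closed submanifolds of $\mathbb R^D$, not necessarily connected, with dimension $1\le k\le k_0$, reach at least $\tau$ and volume at most $V\tau^k$. Estimators may use the parameters of the model and of the noise class, but not $k$.

**Theorem 2.2.** *Fix $\delta_1\in(0,1/2)$. There are $c,C>0$, depending only on $k_0$ and $\delta_1$, with the following property. Let $V,D\ge C$ and $0<\delta\le\delta_1$. Consider the manifold model with noise satisfying (N), and put*
$$\sigma_*=\tau\max\Big\{\frac1{\sqrt{1+\delta V}},\ 1\wedge\sqrt{\frac{\log(1/\delta)}D}\Big\}.$$

*(i) If $\sigma\le c\sigma_*$, one estimator returns $k$ with probability at least $1-\gamma$ under every such law, whenever $\gamma<1/2$ and*
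$$n\ge C\big(V+D\,(V\wedge\delta^{-1})^3\big)\log(1/\gamma).$$

*(ii) If $\sigma\ge C\sigma_*$, then for any two dimensions $k\ne k'$ in $\{1,\dots,k_0\}$ there are two such laws, of these dimensions, under which $X+N$ has the same distribution. The noise can be taken bounded, symmetric and independent of $X$.*

The restriction $\delta<1/2$ is necessary. If we replace $X$, with probability $1/2$, by a draw from a second manifold, then (N) holds with $\sigma=0$ and $\delta=1/2$, and the two manifolds play symmetric roles.

**Corollary 2.3.** *In the manifold model with $V,D\ge C$, replace (N) by one of the conditions below, required for all unit $u$. Then $k$ can be estimated uniformly consistently if $\sigma\le c\sigma_*$, and is not identifiable if $\sigma\ge C\sigma_*$. The constants depend only on $k_0$ and $\theta$.*

| Condition, given $X$ | $\sigma_*$ |
|---|---|
| $\mathbb E\lvert\langle u,N\rangle\rvert^\theta\le\sigma^\theta$, with $0<\theta\le2$ | $\tau/\sqrt{V\wedge D}$ |
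| the same, with $\theta>2$ | $\tau/\sqrt{V^{2/\theta}\wedge D}$ |
| $\mathbb P(\lvert\langle u,N\rangle\rvert>t)\le2e^{-t^2/\sigma^2}$ for all $t>0$ | $\tau/\sqrt{(\log V)\wedge D}$ |

*In the first row, polynomial time and $n\ge C(V+D)\log(1/\gamma)$ suffice for error probability $\gamma<1/2$.*

### 2.4. Comparison with [17]

The theorem of [17] assumes the following for each $z\in\mathcal M$ and $\rho\in(R_{\min},R_{\max})$.

- There is a $k$-plane such that the projection of $X_{z,\rho}$ on it has $k$ covariance eigenvalues equal to $\lambda^2\rho^2/k$.
- The distance from $X_{z,\rho}$ to that plane has squared $\psi_2$-norm at most $\kappa^2\rho^4/k$.
- $\mu(B_z(\rho))=v_z(\rho)\omega_k\rho^k$, with $v_z$ smooth and valued in $[v_{\min},v_{\max}]$.

We quantify the smoothness as $v_z(a\rho)\le a^kv_z(\rho)$ for $a\ge1$. We do not need the volume assumption of [17] at centers outside $\mathcal M$.

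**Proposition 2.4.** *Under these assumptions, with $k$ constant, put $h=10^{-3}\lambda^2/k$, $\Lambda=2v_{\max}/v_{\min}$ and $\eta=10^{-8}\varepsilon h/\Lambda$. Suppose $r\le c\lambda/\kappa$ and $R_{\min}<r\log^{-1/4}(1/\eta)<r_+<R_{\max}$. Then (G) holds with $p=v_{\min}\omega_kr_-^k$, every point of $\mathcal M$ is $k$-regular, and one may take*
$$m\le\frac{2(k+1)}p\log^{1+k/4}(2/\eta).$$

For the noise of [17], with coordinates of size $\sigma_0/\sqrt D$, condition (N) holds with $\delta=\eta$ and $\sigma=C\sigma_0\sqrt{\log(1/\eta)/D}$. So Theorem 2.1(a) applies for large $D$ whatever $\sigma_0$ is, with $n$ independent of $D$. The restrictions $r^2>2\sigma_0^2$ and $\sigma_0\lesssim\lambda\sqrt{\log k}/\kappa$ of [17] disappear along with the distributional assumptions.

We do not reduce the sample size of [17]. Condition (1) corresponds to its bound $k\log k/(\lambda^2p)$. The second condition in (a) adds a term $(1+\sigma_0^2/r^2)/p$, multiplied by $\log^{k/4}(2/\eta)$ and by a polynomial in $k$, $1/\lambda$, $\Lambda$, $1/\varepsilon$ and $\log(1/\gamma)$.

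## 3. ALGORITHM

The first step denoises the data in one of two ways. In case (c) we simply put $\hat x_i=\tilde x_i$.

**Spectral filter.** Start with weights $w_i=1$. Let $(\lambda_j,u_j)$ be the eigenpairs of $\Sigma_w=\frac1n\sum_iw_i\tilde x_i\tilde x_i^T$. While $\lambda_q>0$, set
$$A=\sum_{j\le q}\lambda_j^{-1}u_ju_j^T,\qquad f_i=\tilde x_i^TA\tilde x_i,\qquad w_i\leftarrow w_i\Big(1-\frac{f_i}{\max_{j:w_j>0}f_j}\Big).$$
Each round sets a new weight to zero, so there are at most $n$ rounds. Among the weight vectors visited that satisfy $\sum_i(1-w_i)\le30\eta n$, keep one with the least $\lambda_q(\Sigma_w)$. Let $P$ project onto the top $q\wedge D$ eigenvectors of this $\Sigma_w$, and put $\hat x_i=P\tilde x_i$. Neither $\sigma$ nor $r$ is an input.

**Minimum-cost fit.** Let $d=\lceil K/L\rceil$. A *fit* consists of disjoint index sets $G_1,\dots,G_L$, which together omit at most $6\eta n$ indices, and of points $c_i\in\mathbb R^D$ taking at most $d$ distinct values on each $G_g$. Its cost is
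$$\sum_{g=1}^L\ \max_{\dim W\le2d}\#\{i\in G_g:|P_W(\tilde x_i-c_i)|>\beta/3\}.$$
Take any fit of least cost. Put $\hat x_i=c_i$, or $\hat x_i=\tilde x_i$ if $i$ is omitted. We do not claim that this can be computed efficiently.

**Capped neighborhoods.** Put $\zeta=10^3\eta$, and join $i\ne j$ when $|\hat x_i-\hat x_j|\le r$. For an integer $\ell\ge1$, build greedily a maximal subgraph $H_\ell$ with all degrees at most $\ell$. Call a vertex *saturated* if its degree equals $\ell$. Take the least $\ell$ for which at most $3\zeta n$ vertices are saturated. Let $T_i$ be the set of neighbors of $i$ in $H_\ell$, and put $\hat X_{i,r}=(\hat x_j)_{j\in T_i}$.

The estimate at $i$ is the position of the largest gap of $\mathrm{cov}(\hat X_{i,r})$, and is arbitrary if $T_i$ is empty. A majority vote gives a global estimate.

## 4. PROOFS

### 4.1. Two lemmas on the noise

**Lemma 4.1.** *Let $(v_i)_{i\in I_0}$ be finitely many vectors such that $\#\{i:|\langle u,v_i\rangle|>t\}\le b$ for every unit $u$.*

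*(i) If $A\succeq0$, $\mathrm{tr}A\le1$ and $0<a<1/2$, then $\#\{i:v_i^TAv_i>t^2/a^3\}\le b/(1-2a)$. In particular, if $\dim W\le d$, at most $2b$ indices have $|P_Wv_i|>8t\sqrt d$.*

*(ii) There is $I\subset I_0$ with $|I_0\setminus I|\le4b$ and $\|\sum_{i\in I}v_iv_i^T\|\le128t^2|I_0|$.*

*Proof.* Let $g\sim\mathcal N(0,A)$ and suppose $v^TAv>t^2/a^3$. Each of the events $|g|^2>1/a$ and $|\langle g,v\rangle|\le a\sqrt{v^TAv}$ has probability at most $a$. Outside them, $|\langle g/|g|,v\rangle|>t$. Summing over $i$ and averaging over $g$ proves (i). The special case is $a=1/4$, $A=P_W/d$. Applied to the law of $N$, the same argument gives $\mathbb P(|N|>8\sigma\sqrt D)\le2\delta$.

For (ii), consider weights $w\in[0,1]^{I_0}$ with $\sum(1-w_i)\le2b$. By (i), for each $A$ some such $w$ has $\sum w_iv_i^TAv_i\le64t^2|I_0|$. This expression is bilinear on a product of compact convex sets, so by the minimax theorem one $w$ works for all $A$. Take $I=\{i:w_i\ge1/2\}$. ∎

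**Lemma 4.2.** *Let $\Omega_1,\dots,\Omega_L$ be a Borel partition of $\mathbb R^D$. Assume (N) with $\sigma\le t/2$ and $\delta\le\eta/L$. Put*
$$b_g=\sup_{|u|=1}\#\{i:x_i\in\Omega_g,\ |N_i|\le\sigma_0,\ |\langle u,N_i\rangle|>t\}.$$
*If $n\ge CL^2\eta^{-2}(L\sigma_0^2/t^2+\log(1/\gamma))$, then $\sum_gb_g\le2\eta n/L$ with probability at least $1-\gamma/10$.*

*Proof.* The function $\phi(y)=1\wedge(2|y|/t-1)_+$ is $2/t$-Lipschitz and lies between the indicators of $|y|>t$ and $|y|>t/2$. Put $\xi_{ig}=N_i\mathbf 1\{x_i\in\Omega_g,|N_i|\le\sigma_0\}$. Then
$$\sum_gb_g\le Z:=\sum_g\sup_{|u|=1}\sum_i\phi(\langle u,\xi_{ig}\rangle).$$
By (N), $\mathbb E\phi(\langle u,\xi_{ig}\rangle)\le\delta\mu(\Omega_g)$; for $L=1$ this needs no conditioning. Symmetrization with independent signs $e_i$ and the contraction principle give
$$\mathbb EZ\le\delta n+\frac4t\sum_g\mathbb E\Big|\sum_ie_i\xi_{ig}\Big|\le\delta n+\frac{4\sigma_0}t\sum_g\sqrt{n\mu(\Omega_g)}\le\delta n+\frac{4\sigma_0}t\sqrt{nL}\le\frac{3\eta n}{2L}.$$
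Changing one sample changes $Z$ by at most $1$. The bounded differences inequality finishes the proof. ∎

### 4.2. Accuracy of the denoising

**Proposition 4.3.** *In each case of Theorem 2.1, with probability at least $1-\gamma/2$ there is an orthogonal projection $P$ such that all but $600\eta n$ indices satisfy*
$$|x_i-Px_i|\le\alpha,\qquad|\hat x_i-Px_i|\le\beta.\tag{2}$$

*Proof in case (a).* Put $t=\beta/(8\sqrt q)$ and $\nu=\alpha\sqrt{8/q}$. For an index set $S$, let $\mathbf X_S,\mathbf N_S,\tilde{\mathbf X}_S$ have rows $x_i/\sqrt n$, $N_i/\sqrt n$, $\tilde x_i/\sqrt n$, for $i\in S$.

Let $I_0$ consist of the unreplaced indices with $|N_i|\le\sigma_0$ and $\mathrm{dist}(x_i,E)\le\alpha/2$. By Hoeffding's inequality, $|I_0^c|\le6\eta n$ with probability at least $1-\gamma/10$. We work on this event and on that of Lemma 4.2 with $L=1$. Lemma 4.1(ii), with $b=2\eta n$, gives $I\subset I_0$ with
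$$|I^c|\le14\eta n,\qquad\|\mathbf N_I\|\le\beta\sqrt{2/q}\le\nu/2 .$$
The matrix $\mathbf X_I$ is the sum of a matrix of rank at most $m\le q/8$ and one of Frobenius norm at most $\alpha/2$. Its $(q/4+1)$-th singular value is therefore at most $(\alpha/2)/\sqrt{q/8}=\nu/2$. Hence
$$\lambda_{q/4+1}(\tilde{\mathbf X}_I^T\tilde{\mathbf X}_I)\le\nu^2.\tag{3}$$

Consider a round of the filter in which $\lambda_q(\Sigma_w)>4\nu^2$. We have $\frac1n\sum_iw_if_i=\mathrm{tr}(A\Sigma_w)=q$. The part of this sum over $I$ is the trace of
$$A^{1/2}\Big(\frac1n\sum_{i\in I}w_i\tilde x_i\tilde x_i^T\Big)A^{1/2}.$$
This matrix is dominated by the rank-$q$ projection $A^{1/2}\Sigma_wA^{1/2}$. By (3), its $(q/4+1)$-th eigenvalue is at most $\|A\|\nu^2\le1/4$. So its trace is at most $q/2$, and the round removes no more weight from $I$ than from $I^c$.

It follows that the first weight vector with $\lambda_q\le4\nu^2$ has lost total weight at most $2|I^c|\le28\eta n$. Thus the vector $w$ that is kept also has $\lambda_q(\Sigma_w)\le4\nu^2$.

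Let $I'=\{i\in I:w_i\ge1/2\}$, which omits at most $74\eta n$ indices. Writing $P^\perp=\mathrm{Id}-P$, we have
$$\|\mathbf X_{I'}P^\perp\|\le\|\tilde{\mathbf X}_{I'}P^\perp\|+\|\mathbf N_I\|\le\sqrt8\,\nu+\nu/2\le4\nu .$$
Let $U=P^\perp E$, so that $\dim U\le m$. For $i\in I'$, the vector $P^\perp x_i$ is within $\alpha/2$ of $U$. Moreover,
$$\frac1n\sum_{i\in I'}|P_UP^\perp x_i|^2\le16m\nu^2\le128\eta\alpha^2 .$$
So $|P^\perp x_i|\le\alpha$ for all but $512\eta n$ indices of $I'$. By Lemma 4.1(i), $|\hat x_i-Px_i|=|PN_i|\le8t\sqrt q=\beta$ for all but $4\eta n$ indices of $I_0$. At most $590\eta n$ indices are lost in total.

*Proof in case (b).* We take $P=\mathrm{Id}$. Put $t=\beta/(48\sqrt{2d})$. Since $d\le1+2\delta K/\eta$, we have $\sigma\le t/2$. Since $Ld\le2K$, the sample size condition of Lemma 4.2 holds.

Split the centers of the $K$ covering balls into $L$ batches of size at most $d$. Let $\Omega_g$ be the set of points whose nearest center, with ties broken by index, is in batch $g$. Let $c_i^*$ be the center nearest to $x_i$. Let $G_g^*$ consist of the unreplaced indices with $x_i\in\Omega_g$, $|N_i|\le\sigma_0$ and $|x_i-c_i^*|\le\beta/6$. By Hoeffding's inequality, this is a fit with probability at least $1-\gamma/10$.

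An index counted in its cost has $|P_WN_i|>\beta/6=8t\sqrt{2d}$. By Lemmas 4.1(i) and 4.2, the cost is at most $2\sum_gb_g\le4\eta n/L$. The same bound then holds for a minimizing fit $(G_g,c_i)$.

For a pair $(g,g')$, let $W$ be spanned by the values of $c_i$ on $G_g$ and of $c_i^*$ on $G_{g'}^*$. Then $\dim W\le2d$, and for $i\in G_g\cap G_{g'}^*$,
$$|c_i-c_i^*|\le|P_W(\tilde x_i-c_i)|+|P_W(\tilde x_i-c_i^*)|.$$
So the number of such $i$ with $|c_i-c_i^*|>2\beta/3$ is at most the $g$-th term of one cost plus the $g'$-th term of the other. The sum over all pairs is at most $2L\cdot4\eta n/L=8\eta n$. The two fits omit at most $12\eta n$ indices, and all the remaining ones have $|\hat x_i-x_i|\le5\beta/6$.

*Proof in case (c).* Again $P=\mathrm{Id}$. Put $a=\sigma/\beta\le1/2$, and let $u=g/|g|$ with $g$ standard Gaussian in $\mathbb R^D$. We have $|u_1|>a$ whenever $\sum_{j>1}g_j^2\le2D$ and $g_1^2>8a^2D/3$. These events are independent, the first has probability at least $1/2$, and $\mathbb P(|g_1|>y)\ge e^{-y^2}/\sqrt2$. Hence $\mathbb P(|u_1|>a)\ge\frac13e^{-3a^2D}$. Averaging (N) over $u$ gives
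$$\mathbb P(|N|>\beta)\le3\delta e^{3a^2D}\le3\sqrt\delta\le\eta,$$
and Hoeffding's inequality concludes the proof. ∎

### 4.3. Proof of Theorem 2.1

**The clean sample.** Let $S_i^\pm=\{j\ne i:|x_j-x_i|\le r_\pm\}$. Call $i$ *typical* if, for both signs:

- $|S_i^\pm|$ is within $1\%$ of $n\mu(B_{x_i}(r_\pm))$;
- if $\Sigma=\mathrm{cov}(X_{x_i,r_\pm})$ has $\|\Sigma\|\ge0.9hr^2$, then $\|\mathrm{cov}((x_j)_{j\in S_i^\pm})-\Sigma\|\le\|\Sigma\|/110$.

Condition on $x_i$. The first property fails with probability at most $4e^{-cpn}$, by Chernoff's bound.

For the second we use the matrix Bernstein inequality [21, Theorem 7.3.1]. If $Z_j$ are independent centered symmetric matrices with $\|Z_j\|\le R$ and $\sum\mathbb EZ_j^2\preceq Q$, then for $y\ge\|Q\|^{1/2}+R/3$,
$$\mathbb P\Big(\Big\|\sum Z_j\Big\|\ge y\Big)\le8\,\frac{\mathrm{tr}\,Q}{\|Q\|}\exp\Big(\frac{-y^2/2}{\|Q\|+Ry/3}\Big).$$
Condition also on $S_i^\pm$, of size $l\ge pn/2$. The vectors $v_j=x_j-\mathbb EX_{x_i,r_\pm}$, $j\in S_i^\pm$, are i.i.d. with $|v_j|\le3r$. Take $Z_j=(v_jv_j^T-\Sigma)/l$, $R=9r^2/l$, $Q=9r^2\Sigma/l$ and $y=\|\Sigma\|/220$. The resulting bound is $Ch^{-1}e^{-chl}$. The mean $\bar v$ has $\mathbb E|\bar v|\le3r/\sqrt l$, so by bounded differences $|\bar v|^2\le\|\Sigma\|/220$ except with probability $e^{-chl}$.

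By (1), a given index is therefore atypical with probability at most $(\eta\gamma/20)^2$. Also $\mathbb E|S_j^-|^2\le2(\Lambda pn)^2$. The Cauchy–Schwarz and Markov inequalities show that, with probability at least $1-\gamma/2$,
$$\#\{j\text{ atypical}\}\le\eta n,\qquad\sum_{j\text{ atypical}}|S_j^-|\le\eta\Lambda pn^2.\tag{4}$$
The rest of the argument is deterministic. Let $\mathcal B$ be the set of indices that are atypical or violate (2). Then $|\mathcal B|\le\zeta n$.

**Neighborhoods.** For $i,j\notin\mathcal B$,
$$|x_i-x_j|\le r_-\ \Longrightarrow\ |\hat x_i-\hat x_j|\le r\ \Longrightarrow\ |x_i-x_j|\le r_+.\tag{5}$$
The first implication holds because $2\beta\le hr$. For the second, Pythagoras' theorem gives $|x_i-x_j|^2\le(r+2\beta)^2+4\alpha^2\le r_+^2$. This is the reason $\alpha$ may be of order $\sqrt h\,r$ rather than $hr$.

By (5), a vertex outside $\mathcal B$ has at most $\ell_0=\lceil1.01\Lambda pn\rceil$ neighbors outside $\mathcal B$. If it is saturated in $H_{2\ell_0}$, it has at least $\ell_0$ edges to $\mathcal B$ in that graph. There are at most $2\ell_0|\mathcal B|$ such edges, so $H_{2\ell_0}$ has at most $3\zeta n$ saturated vertices. The algorithm therefore selects $\ell\le2\ell_0\le5\Lambda pn$.

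Let $\mathcal B'$ be the union of $\mathcal B$ and the saturated vertices of $H_\ell$, so that $|\mathcal B'|\le4\zeta n$. For $i\notin\mathcal B'$, put $T_i^0=T_i\setminus\mathcal B$. By maximality, $H_\ell$ contains every edge between unsaturated vertices. With (5), this gives
$$S_i^-\setminus\mathcal B'\subset T_i^0\subset S_i^+ .$$
Let $e_i=|T_i\cap\mathcal B|+|S_i^-\cap\mathcal B'|$. Counting pairs from their other endpoint and using (4),
$$\sum_ie_i\le\ell|\mathcal B|+\sum_{j\in\mathcal B'}|S_j^-|\le10\zeta\Lambda pn^2 .$$
Hence all but $4\zeta n+10^4\zeta\Lambda n/h\le\varepsilon n$ indices satisfy $i\notin\mathcal B'$ and $e_i\le10^{-3}hpn$.

**Eigenvalues.** Fix such an $i$, with $x_i$ being $k$-regular. Put $\Gamma=n\mu(B_{x_i}(r_-))\,s$, so that $4r^2e_i\le0.004\,\Gamma$. Let $\mathrm{Sc}(S)=|S|\,\mathrm{cov}((x_j)_{j\in S})$, and define $\widehat{\mathrm{Sc}}$ in the same way from the $\hat x_j$. Since $u^T\mathrm{Sc}(S)u=\min_y\sum_{j\in S}(\langle u,x_j\rangle-y)^2$, we have
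$$\mathrm{Sc}(S)\preceq\mathrm{Sc}(S')\preceq\mathrm{Sc}(S)+4r^2|S'\setminus S|\,\mathrm{Id}\tag{6}$$
whenever $\emptyset\ne S\subset S'$ and the points indexed by $S'$ lie in a ball of radius $r$. The same holds for $\widehat{\mathrm{Sc}}$. Therefore
$$\mathrm{Sc}(S_i^-)-0.004\,\Gamma\,\mathrm{Id}\preceq\mathrm{Sc}(T_i^0)\preceq\mathrm{Sc}(S_i^+),$$
where the upper bound uses only the first inequality in (6), which holds for any nested sets. By typicality and regularity, $\mathrm{Sc}(T_i^0)$ has
$$\lambda_1\le1.14\,\Gamma,\qquad\lambda_k\ge0.87\,\Gamma,\qquad\lambda_{k+1}\le0.12\,\Gamma .$$
The square roots of these eigenvalues are the singular values of a centered data matrix. Passing from $x_j$ to $\hat x_j$ moves them by at most $|T_i^0|^{1/2}(\alpha+\beta)\le0.003\sqrt\Gamma$. By (6), adding $T_i\cap\mathcal B$ raises each eigenvalue by at most $0.004\,\Gamma$. So $\widehat{\mathrm{Sc}}(T_i)$ has
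$$\lambda_1\le1.16\,\Gamma,\qquad\lambda_k\ge0.86\,\Gamma,\qquad\lambda_{k+1}\le0.13\,\Gamma .$$
Its $k$-th gap is at least $0.73\,\Gamma$, and every other gap is at most $0.3\,\Gamma$. ∎

### 4.4. Proof of Theorem 2.2

Constants now depend on $k_0$ and $\delta_1$. We use two facts about a smooth closed manifold $\mathcal M$.

First, its reach is at least $\tau$ if and only if $\mathrm{dist}(y-z,T_z\mathcal M)\le|y-z|^2/(2\tau)$ for all $y,z\in\mathcal M$ [9, Theorem 4.18].

Second, if the reach is at least $\tau$, then at each $z$ the manifold contains the graph of a normal-valued map $f$ over $\{v\in T_z\mathcal M:|v|<\tau/8\}$. This graph contains $\mathcal M\cap B_z(\tau/10)$, and $|f(v)|\le|v|^2/\tau$, $\|df_v\|\le C|v|/\tau$ [11, Lemma 3.4].

For $\rho\le\tau/10$, the set $\mathcal M\cap B_z(\rho)$ thus lies over a domain between the discs of radii $\rho(1-\rho^2/\tau^2)$ and $\rho$, with Jacobian $1+O(\rho^2/\tau^2)$. Its volume is comparable to $\rho^k$, and more precisely
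$$\mathrm{vol}(\mathcal M\cap B_z(\rho))=(1+O(\rho/\tau))\,\omega_k\rho^k,\qquad\mathrm{cov}(X_{z,\rho})=\frac{\rho^2}{k+2}P_{T_z\mathcal M}+O(\rho^3/\tau).\tag{7}$$
By packing, $\mathcal M$ has a $\rho$-net of size at most $C\,\mathrm{vol}(\mathcal M)/\rho^k$.

**Part (i), small $\delta$.** Take $h=10^{-3}/k_0$, and let $r$ be a small constant times $\tau$. By (7), every point is $k$-regular with $s=r^2/(k+2)$, and (G) holds with $\Lambda=2$ and some $p\ge c/V$. We may take $K=\lceil CV\rceil$. Set $\varepsilon=1/3$, $\eta=10^{-8}\varepsilon h/\Lambda$ and $\delta_0=\eta^2/9$.

For $\delta\le\delta_0$, apply case (b) or (c) of Theorem 2.1, according to which term of $\sigma_*$ is larger, and take the majority vote. In case (b), the choice $\sigma_0=8\sigma\sqrt D$ gives $K\sigma_0^2/\beta^2\le CDL$. Since $L\le C(V\wedge\delta^{-1})$, the stated sample size suffices.

**Part (i), $\delta_0<\delta\le\delta_1$.** Here $\sigma_*\le C\tau/\sqrt{V\wedge D}$. Let $a=(1/2-\delta_1)/3$, and let $\rho$ be a small constant times $\tau$, fixed below. Every manifold of the model has a $\rho$-net of size at most $K'=\lceil CV\rceil$. Put $d=D\wedge2K'$.

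Call a manifold $\mathcal M'$ of the model *admissible* if there are points $x_i'\in\mathcal M'$ such that
$$\#\{i:|P_W(\tilde x_i-x_i')|>\rho\}\le(1/2-a)n\qquad\text{whenever }\dim W\le d .$$
The estimator returns the least dimension of an admissible manifold.

The sets $\{v:|\langle u,v\rangle|>\sigma\}$ form a class of VC dimension $O(D)$. So, with probability at least $1-\gamma/2$, each contains at most $(\delta_1+a)n=(1/2-2a)n$ of the $N_i$. For small $c$ we have $\sigma\le\rho\sqrt{a^3/d}$. As $(1/2-2a)/(1-2a)\le1/2-a$, Lemma 4.1(i) shows that $\mathcal M$ is admissible, with $x_i'=x_i$.

Suppose $\mathcal M'$ is admissible and has dimension $k'<k$. Let $W$ be spanned by the nets of $\mathcal M$ and $\mathcal M'$. At least $2an$ indices satisfy $|P_W(x_i-x_i')|\le2\rho$. Both points are within $\rho$ of $W$, so
$$\#\{i:\mathrm{dist}(x_i,\mathcal M')\le4\rho\}\ge2an.\tag{8}$$

To contradict this, cover $\mathcal M$ by $C\,\mathrm{vol}(\mathcal M)/\tau^k$ balls of radius $\tau/40$. The part of $\mathcal M'$ in each doubled ball lies in a single graph, so it is covered by $C(\tau/\rho)^{k'}$ balls of radius $\rho$. A ball of radius $7\rho$ contains volume at most $C\rho^k$ of $\mathcal M$. Hence the $6\rho$-neighborhood of $\mathcal M'$ has $\mu$-mass at most $C\rho/\tau$, with $C$ independent of $\rho$. Fix $\rho\le\tau/240$ so that this is at most $a/2$.

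Partition $\mathcal M$ into at most $K'$ cells of diameter at most $2\rho$. By Hoeffding's inequality and a union bound over $2^{K'}$ sets, with probability at least $1-\gamma/2$ every union of cells has empirical mass at most its $\mu$-mass plus $a$. Apply this to the cells meeting the $4\rho$-neighborhood of $\mathcal M'$. The left side of (8) is then at most $3an/2$, a contradiction.

**Part (ii).** It suffices to construct, for each $k\le k_0$, a vector $Y_k$ in the manifold model of dimension $k$ that itself satisfies (N). Indeed, take $Y_k$ and $Y_{k'}$ independent. The pairs $(X,N)=(Y_k,Y_{k'})$ and $(Y_{k'},Y_k)$ have the same sum.

Let $J=\lfloor(V/C_1)\wedge e^{c_1D}\rfloor\ge1$, with $C_1$ large and $c_1$ small. Let $F_1,\dots,F_J$ be independent $D\times(k+1)$ matrices with independent $\mathcal N(0,1/D)$ entries. For such a matrix $F$ with $w$ columns, $\sup_{|v|=1}\big||Fv|-1\big|\le(\sqrt w+y)/\sqrt D$ except with probability $2e^{-y^2/2}$ [4, Theorem II.13].

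Apply this to every concatenation $F_S=[F_j]_{j\in S}$, with $l=|S|$ and $y^2=2(l\log(eJ/l)+l+3)$. The failure probabilities sum to less than $1$. So there is a realization in which, for all nonempty $S$,
$$\sup_{|v|=1}\big||F_Sv|-1\big|\le C\sqrt{l\log(eJ/l)/D}.$$
For $l\le2$ the right side is at most $1/20$. The isometries $U_j=F_j(F_j^TF_j)^{-1/2}$ therefore satisfy
$$\|U_i^TU_j\|\le\tfrac12\quad(i\ne j),\qquad\Big\|\sum_{j\in S}U_jU_j^T\Big\|\le C\Big(1+\frac{l\log(eJ/l)}D\Big).\tag{9}$$

Let $Y_k$ be uniform on the union of the spheres $2\tau U_j\mathbb S^k$. It is symmetric and $|Y_k|=2\tau$. The spheres are at mutual distance at least $2\tau$, so Federer's criterion gives reach at least $\tau$. The volume is at most $V\tau^k$ by the choice of $C_1$.

Fix a unit vector $u$. On the $j$-th sphere, $|\langle u,Y_k\rangle|\le2\tau|U_j^Tu|$. By (9), the $l$-th largest value $a_l$ of $|U_j^Tu|$ satisfies
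$$a_l^2\le1\wedge C\Big(\frac1l+\frac{\log(eJ/l)}D\Big).\tag{10}$$
Taking $l=\lfloor\delta J\rfloor+1$ shows that $Y_k$ satisfies (N) with
$$\sigma=C\tau\Big(1\wedge\Big(\frac1{\sqrt{1+\delta J}}+\sqrt{\frac{\log(1/\delta)}D}\Big)\Big).$$
It remains to check that this is at most $C\sigma_*$. That is clear if $V/C_1\le e^{c_1D}$. It is also clear if $\log(1/\delta)\ge c_1D/2$, since then $\sigma_*\ge c\tau$. In the remaining case, $\delta J\ge e^{c_1D/2}/2\ge cD$, so the second summand dominates up to a constant. ∎

**Remark.** When $D\ge CV$, connected manifolds also give non-identifiability. Let $\Xi=\{-J,\dots,J\}^k$, and embed the torus in $\mathbb C^\Xi$ by $\Phi(t)=R|\Xi|^{-1/2}(e^{i\langle\xi,t\rangle})_{\xi\in\Xi}$. For $t\in[-\pi,\pi]^k$, the usual bound on the Dirichlet kernel gives $|\Phi(t)-\Phi(0)|^2\ge cR^2(1\wedge J^2|t|^2)$. By Taylor's formula, $\Phi(t)$ is within $CR(1\wedge J^2|t|^2)$ of the tangent plane at $\Phi(0)$. By homogeneity the reach is at least $cR$. The volume is at most $(2\pi RJ)^k$, and by orthogonality every marginal has second moment at most $R^2/|\Xi|$. Take $R\asymp\tau$ and $J^k\asymp V$. Chebyshev's inequality and $|\Phi|=R$ give (N) with $\sigma=C\tau/\sqrt{1+\delta V}$.

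### 4.5. Proof of Corollary 2.3

The moment condition implies (N), for every $\delta$, with $\sigma\delta^{-1/\theta}$ in place of $\sigma$. The subgaussian condition implies it with $\sigma\sqrt{\log(2/\delta)}$. The positive statements follow from Theorem 2.2(i) with $\delta=1/4$ or $\delta=1/V$.

For polynomial time, use Theorem 2.1(a) with the parameters of Section 4.4, $\delta=\eta$, $m=K\wedge D$ and $q\asymp m/\eta$. The default value of $\sigma_0$ gives $q\sigma_0^2/\beta^2\le D/4$.

For the negative statements we use the same vectors $Y_k$. By (9) with $l=J$,
$$\mathbb E\langle u,Y_k\rangle^2\le C\tau^2(J^{-1}+D^{-1}),$$
which covers $\theta\le2$. For $\theta>2$, (10) gives
$$\mathbb E|\langle u,Y_k\rangle|^\theta\le\frac{(2\tau)^\theta}J\sum_la_l^\theta\le C\tau^\theta(J^{-1}+D^{-\theta/2}).$$
In both bounds, $J$ may be replaced by $V$, because $e^{-c_1D}$ is dominated by every negative power of $D$.

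Finally, $\log(2J)\le l\log(2J/l)$ for $1\le l\le J$. So (10) gives $a_l^2\le C\log(2J/l)/(\log(2J)\wedge D)$. This is the subgaussian bound with $\sigma^2=C\tau^2/(\log(2J)\wedge D)$, and $\log(2J)\ge c((\log V)\wedge D)$. ∎

### 4.6. Proof of Proposition 2.4

Since $\mathrm{tr}\,\mathrm{cov}(X_{z,\rho})\le\rho^2$, we have $\lambda\le1$. Hence $(r_+/r_-)^{2k}\le1.01$, which gives (G) and the volume part of regularity. The square roots of the eigenvalues of $\mathrm{cov}(X_{z,r_\pm})$ differ from those of the projected vector by at most $\kappa r_\pm^2/\sqrt k$. For $\kappa r\le c\lambda$, this gives regularity with $s=\lambda^2r^2/k$.

Put $\rho=r\log^{-1/4}(1/\eta)$ and $p'=v_{\min}\omega_k\rho^k$. Draw $J=\lceil\log(2/\eta)/p'\rceil$ independent centers from $\mu$. The expected mass missed by their $\rho$-balls is at most $(1-p')^J\le\eta/2$, so we may fix centers that miss at most this much. Let $E$ be the linear span of their $k$-planes. Then $\dim E\le(k+1)J$, which is within the stated bound.

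In each ball, the $\psi_2$ assumption shows that the conditional probability of lying farther than $\alpha/2$ from $E$ is at most
$$2\exp\Big(-\frac{k\alpha^2}{4\kappa^2\rho^4}\Big)\le2\eta^4,$$
provided $c$ is small. The masses of the balls sum to at most $\Lambda\log(2/\eta)$, so these points have total mass at most $\eta/2$. ∎

## 5. CONCLUSION

After denoising, the gap in the local singular values identifies the intrinsic dimension under a single quantile bound on the noise. For uniform measures on manifolds of bounded dimension, the tolerable noise level is now known up to constants. It is the level at which a manifold of the model can itself pass for noise. We have not determined the optimal sample size or the optimal dependence of the constants on $k$. We also leave open whether the thresholds for $\theta>2$ can be reached in polynomial time.
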